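\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\cl}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}[section]

\title{The Whole Laplacian Spectrum in Subquadratic Time\\ through Kirchhoff Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a weighted graph with $n$ nodes and $m$ edges and a fixed $0<\epsilon\le 1$, we compute every one of the $n$ Laplacian eigenvalues within a factor $1+\epsilon$, at cost $m+n^{2-0.45\epsilon}$ up to polylogarithmic factors. The graph is accessed through a polylogarithmic number of Kirchhoff forests. On a dense unweighted graph, all but the very small eigenvalues are therefore obtained in less time than it takes to read the edges. The method extends to all real symmetric matrices, with an additive error.
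\end{abstract}

\section{Introduction}

A histogram of the eigenvalues of a large sparse matrix is cheap to estimate. The list of its eigenvalues is much more expensive, even with one correct digit for each. Moving a single eigenvalue across a gap changes the histogram by only $1/n$, and yet it changes the rank, the inertia, or the number of clusters read from the spectrum. To locate the $j$-th eigenvalue for every $j$, one has to count eigenvalues on each side of a gap \emph{without any error}. A Monte Carlo count based on $s$ samples fluctuates by about $\sqrt{n/s}$. This calls for $s$ of order $n$, hence for a cost of order $n^2$. In this paper we go polynomially below that cost, for every graph and every fixed relative precision.

Our starting point is the work of Barthelm\'e, Castell, Gaudilli\`ere, M\'elot, Quattropani and Tremblay \cite{BCG}. They estimate rational moments of the Laplacian spectral measure from replicas of a Kirchhoff forest, at a cost governed by the number of nodes. They point out two difficulties: going from these moments to the distribution function is very ill-conditioned, and their maximum entropy reconstruction comes with no error bound.

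Other methods have error bounds, but these do not control individual eigenvalues. The kernel polynomial method, stochastic Lanczos quadrature and their sublinear variants are analysed in Wasserstein distance \cite{CTU,CKSV,BKM,JKMSS}, which is the error \emph{averaged} over $j$; see \cite{PWYY,LLY} for recent lower bounds. The histograms of \cite{MNSUW} have a multiplicative error on the counts. Recent dimension-free algorithms address outlying eigenvalues \cite{HMWW}, or have an error proportional to the Frobenius norm \cite{MWW}. One particular spectral sum, the logarithm of the number of spanning trees, is known to be computable with bounded additive error in subquadratic time \cite{CGPSSW,LY}. For the whole list of eigenvalues within a factor $1+\epsilon$, the best bound we know of is $m+n^2$, up to logarithms. It is obtained by sparsifying the graph \cite{SS} and applying spectral filters to the $n$ basis vectors.

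Our method has three steps. First, the trees of a few replicas are made the states of a sparse Markov chain, which reproduces \emph{each} eigenvalue at a given scale. Second, the moments of this chain are estimated with an error in $s^{-3/2}$ instead of $s^{-1/2}$. Third, this excess of precision is spent on a partial inversion of the ill-conditioned moment problem. The inversion leaves a bias, which is the trace of an operator of polynomially small norm. Far fewer than $n$ random probes are then enough to measure it.

Several ingredients are borrowed. Averaging over the trees of a Kirchhoff forest comes from \cite{AG,PABT}, and the link between nodes and trees is in the spirit of \cite{ACGM}. Sparsification by sampling a few edges per node appears in \cite{Lee}. The moment estimator is the bidirectional estimator of \cite{BL}, run for all targets at once. Subtracting a low degree polynomial before using Hutchinson's estimator \cite{Hu} is a known variance reduction technique \cite{TDLY,HT}.

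\subsection{Results}

Let $\cl X$ be a set of $n\ge3$ nodes, with weights $w(x,y)=w(y,x)\ge0$ that define $m\ge1$ edges, and with masses $\mu(x)>0$. We write $w(x)=\sum_y w(x,y)$ and
$$
Lf(x)=\frac1{\mu(x)}\sum_y w(x,y)\bigl(f(y)-f(x)\bigr).
$$
The Laplacian of \cite{BCG} is the case $\mu\equiv1$, and the normalized Laplacian is the case $\mu(x)=w(x)$. Every finite reversible Markov generator has this form. We denote by $0=\lambda_0\le\dots\le\lambda_{n-1}$ the eigenvalues of $-L$, and we set
$$
N(q)=\bigl|\{j<n:\lambda_j\le q\}\bigr|,
\qquad
r(q)=\sum_{j<n}\frac q{q+\lambda_j}\in[1,n].
$$
With an approximation factor $\Gamma>1$ we associate an angle and an exponent,
\begin{equation}\label{gamma}
\vartheta(\Gamma)=2\arctan\Gamma-\frac\pi2,
\qquad
\gamma(\Gamma)=\frac{\pi}{\pi+4\vartheta(\Gamma)}<1 .
\end{equation}
Costs count real arithmetic operations, evaluations of elementary functions and uniform random draws. The notation $\tO$ hides a factor that is polynomial in $\Gamma$, $1/(\Gamma-1)$ and $\ln n$, and in the logarithms of $U$, $q_{\max}/q_{\min}$ and $1/\delta$ when these appear in the statement.

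\begin{thm}\label{main}
Let $\Gamma>1$, and assume that the masses and the positive weights lie in $[1/U,U]$. At cost
$$
\tO\bigl(m+n^{1+\gamma(\Gamma)}\bigr)
$$
one can compute $\hat\lambda_0\le\dots\le\hat\lambda_{n-1}$ such that, with probability at least $1-1/n$, all $j<n$ satisfy
\begin{equation}\label{goal}
\lambda_j/\Gamma\le\hat\lambda_j\le\Gamma\lambda_j .
\end{equation}
\end{thm}

Here are some values of the exponent, rounded up.
$$
\begin{array}{c|ccccc}
\Gamma & 1.01 & 1.1 & 2 & 1+\sqrt2 & \to\infty\\ \hline
1+\gamma(\Gamma) & 1.988 & 1.892 & 1.550 & 3/2 & \to4/3
\end{array}
$$
The function $1-\gamma$ is concave, vanishes at $1$ with slope $4/\pi$, and exceeds $0.45$ at $2$. Hence
\begin{equation}\label{slope}
1+\gamma(1+\epsilon)\le2-0.45\,\epsilon,\qquad 0<\epsilon\le1 .
\end{equation}

The term $m$ disappears in the setting of \cite{BCG}, where $\mu\equiv1$, the $w(x)$ are known, and a neighbour $y$ of $x$ can be drawn with probability $w(x,y)/w(x)$ at unit cost. Let $\beta=\frac1n\sum_x\max_yw(x,y)$.

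\begin{thm}\label{sub}
In this setting, let $\Gamma>1$ and $0<q_{\min}\le q_{\max}$. At expected cost
$$
\tO\Bigl(n\Bigl(1+\frac\beta{q_{\min}}\Bigr)+r(q_{\max})^{1+\gamma(\Gamma)}\Bigr)
$$
one can compute a list $(\hat\lambda_j)_{j<k}$ for which the following holds with probability at least $1-1/n$. We have $k\ge N(q_{\max})$, and each $j<k$ satisfies either \eqref{goal} or $\hat\lambda_j=0\le\lambda_j<q_{\min}$.
\end{thm}

For an unweighted graph $\beta\le1$. All the eigenvalues above $n^{-\gamma(\Gamma)}$ are then found within a factor $\Gamma$, each with its correct index, at cost $\tO(n^{1+\gamma(\Gamma)})$. This holds even when the graph has of order $n^2$ edges.

\subsection{Outline of the paper}

Section~\ref{forests} builds the Markov chain on trees. Section~\ref{sampling} deals with the sampling of the forests and of the moments of this chain. Section~\ref{counting} turns moments into eigenvalue counts. The proofs are collected in Section~\ref{proofs}. Section~\ref{limits} gives two lower bounds and says what is left open. Appendix~\ref{sym} treats general symmetric matrices, and Appendix~\ref{code} gives a pseudocode.

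\section{A Markov chain on the trees of Kirchhoff forests}\label{forests}

\subsection{Kirchhoff forest}

We view a rooted spanning forest $\phi$ as a set of arrows directed towards its root set $\rho(\phi)$, and we write $\rho_x(\phi)$ for the root of the tree containing $x$. The {\bf Kirchhoff forest} $\Phi_q$ with rate $q>0$ takes the value $\phi$ with probability proportional to
$$
\prod_{x\in\rho(\phi)}q\mu(x)\prod_{(x,y)\in\phi}w(x,y).
$$
Let $K_q=q(q\Id-L)^{-1}$. We use the following consequences of Kirchhoff's and Wilson's theorems.

\medskip\noindent
{\bf Forest identities \cite{AG}.} {\it For all $x$ and $y$, $\Pb(\rho_x(\Phi_q)=y)=K_q(x,y)$. The number of roots of $\Phi_q$ is distributed as a sum of independent Bernoulli variables with means $q/(q+\lambda_j)$, $j<n$.}
\medskip

In particular the number of trees has mean $r(q)$ and variance at most $r(q)$.

We identify a tree $\tau$ with its node set, whose mass is $\mu(\tau)$. Let $\Pi$ be the orthogonal projection in $\ell^2(\mu)$ on the functions that are constant on each tree of $\Phi_q$. Since $w$ is symmetric, conditionally on the unrooted forest the root of $\tau$ has law $\mu(\cdot)/\mu(\tau)$ on $\tau$. Thus $\Pi(x,y)$ is the conditional probability that $\rho_x(\Phi_q)=y$, and
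\begin{equation}\label{mean}
\E[\Pi]=K_q .
\end{equation}

\subsection{Replicas}\label{replicas}

Take $l$ independent copies of $\Phi_q$. Let $\cl T$ be the disjoint union of their $l$ sets of trees, and let $v=|\cl T|\le ln$. Consider the following random step on $\cl T$. From $\tau$, draw $x\in\tau$ proportionally to its mass, draw a replica uniformly, and move to the tree of that replica which contains $x$. The transition matrix
$$
\bar P(\tau,\tau')=\frac{\mu(\tau\cap\tau')}{l\,\mu(\tau)}
$$
is reversible with respect to the masses $\mu(\tau)$.

To make it sparse, fix a total order $\prec$ on $\cl T$ along which the mass does not decrease, and draw $l$ independent steps from each tree. Starting from the zero matrix, for each drawn step $\tau\to\tau'$:
\begin{itemize}
\item if $\tau'=\tau$, add $1/l$ to the entry $(\tau,\tau)$;
\item if $\tau'\succ\tau$, add $1/l$ to the entry $(\tau,\tau')$ and $\mu(\tau)/(l\mu(\tau'))$ to the entry $(\tau',\tau)$;
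\item if $\tau'\prec\tau$, do nothing.
\end{itemize}
We call $\tilde P$ the result. Its number $\nnz(\tilde P)$ of non-zero entries is at most $2lv$, and it is built at cost $O(l^2n\ln(ln))$.

We write $\|P\|_\infty$ for the largest absolute row sum of a matrix $P$. We say that a real matrix $P$ is a {\bf reversible contraction} if $\|P\|_\infty\le1$ and $P$ is self-adjoint with respect to some given positive masses. Its entries may be negative. Its eigenvalues lie in $[-1,1]$, and we denote by $N_P(t)$ the number of eigenvalues of $\Id-P$ that are at most $t$.

\begin{thm}\label{chain}
Let $0<h\le1$ and $P=\tilde P/(1+h)$. With probability at least $1-6ln\,e^{-lh^2/4}$, the matrix $P$ is a reversible contraction and
$$
N_P(\kappa-3h)\le N(\lambda)\le N_P(\kappa+3h)
$$
for all $\lambda\ge0$ such that $\kappa=\lambda/(q+\lambda)$ is less than $1-h$.
\end{thm}

These inequalities have an error on the argument and none on the count. The moments of $P$, on the other hand, may be far from those of $K_q$. From now on we work with the sample $P$, and it is \emph{its} moments that we estimate with high precision.

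\section{Sampling forests and moments}\label{sampling}

\subsection{Sampling costs for the forests}\label{costs}

Add to the graph a node $o$, joined to each $x$ by an edge of weight $q\mu(x)$. Draw a spanning tree of this graph with probability proportional to the product of its weights, and remove $o$. This gives $\Phi_q$, with the former neighbours of $o$ as roots. Theorems~\ref{main} and~\ref{sub} rely, respectively, on the two results below.

\medskip\noindent
{\bf Spanning tree sampling \cite{ALOVV}.} {\it In a connected weighted graph with $m'$ edges, a weighted random spanning tree can be sampled within total variation distance $\delta'$ at cost $O(m'\ln m'\,\ln(m'/\delta'))$.}

\medskip\noindent
{\bf Coupled forest sampling \cite[Theorem 3]{BCG}.} {\it In the setting of Theorem~\ref{sub}, and with $\alpha=\max_xw(x)$, a coupling of all the $\Phi_q$, $q\ge q_{\min}$, can be sampled at expected cost $O\bigl(n(1+\beta/q_{\min})+n\ln(1+\alpha/q_{\min})\bigr)$.}

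\subsection{Moments beyond the Monte Carlo rate}\label{moments}

Let $P$ be a $v\times v$ matrix with $\|P\|_\infty\le1$, and let $s\ge1$ be an integer. We compute the large entries of the powers of $P$ deterministically, and leave only the small ones to random walks. Set $X_0=\Id$ and, for $i\ge0$,
$$
X_i=H_i+E_i,\qquad X_{i+1}=PH_i,
$$
where $H_i$ keeps the entries of $X_i$ of modulus larger than $1/s$ and $E_i$ keeps the others.

A {\bf signed walk} $(Y_j)_{j\ge0}$ jumps from $x$ to $y$ with probability $|P(x,y)|$, and dies with the remaining probability. Let $\varepsilon_j$ be the product of the signs of the entries used in its first $j$ jumps, with $\varepsilon_j=0$ once it is dead. For a polynomial $g(z)=\sum_{k<D}g_kz^k$ we set $\|g\|_1=\sum_k|g_k|$ and
$$
W=\sum_{k<D}g_k\sum_{i\le k}\varepsilon_{k-i}\,E_i(Y_{k-i},Y_0).
$$
We run $s$ independent signed walks from each state $x$, which give values $W_{x,1},\dots,W_{x,s}$, and we define
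\begin{equation}\label{est1}
\hat G=\sum_{k<D}g_k\Tr H_k+\frac1s\sum_x\sum_{i=1}^sW_{x,i}.
\end{equation}

\begin{thm}\label{walks}
The estimator $\hat G$ is computed at cost $O\bigl(sD^2(v+\nnz P)\ln(2v)\bigr)$, and it satisfies
$$
\E[\hat G]=\Tr g(P),\qquad \Var(\hat G)\le\frac{D^2\|g\|_1^2\,v}{s^3}.
$$
\end{thm}

\section{Estimating the eigenvalue counting function}\label{counting}

\subsection{A conditioning problem}

To count eigenvalues with Theorem~\ref{walks} we need $g$ to be close to a step function, and the price to pay is $\|g\|_1$. This is where the ill-conditioning of the moment problem shows. The next result gives the exchange rate.

\begin{thm}\label{filter}
Let $0<h\le a<b\le1$, $T\ge1$ and $\vartheta=\vartheta(\sqrt{b/a})$. Set
$$
d=\Bigl\lceil\frac{\ln(4\sqrt T/h)}{\ln(1+h)}\Bigr\rceil,
\qquad A=\frac{64(d+1)^2}{h^2},
\qquad \eta=A\,T^{-2\vartheta/\pi}.
$$
At a cost polynomial in $d$, one can compute a polynomial $g$ of degree at most $2d+1$ such that $0\le g\le1$ on $[-1,1]$,
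$$
g(1-t)\ge1-\eta\quad\hbox{for }t\in[0,a-h],
\qquad
g(1-t)\le\eta\quad\hbox{for }t\in[b-h,2],
$$
and $\|g\|_1\le\eta T$.
\end{thm}

The number $2\vartheta/\pi$ is the harmonic measure of the imaginary axis, seen from $\sqrt{ab}$, in the right half-plane slit along $(0,a]$ and $[b,\infty)$. Harmonic measures classically govern the conditioning of analytic continuation; see \cite{Tre}.

\subsection{Removing the bias}

When $b/a$ is close to $1$ we cannot afford $\eta<1/v$. So $\Tr g(P)$ is a biased count, with a bias that can be as large as $v\eta$. However, $g$ is uniformly within about $\eta$ of a polynomial $f$ whose bias is negligible. The coefficients of $f$ are huge, but Hutchinson's estimator of $\Tr(f-g)(P)$ does not see them: with $s$ probes, its variance is of order $v\eta^2/s$. For $s=T$, this matches the variance $v(\eta T)^2/s^3$ of Theorem~\ref{walks}. Up to logarithms both are $vT^{-1-4\vartheta/\pi}$, which explains the exponent in \eqref{gamma}.

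\begin{prp}\label{count}
Let $P$ be a $v\times v$ reversible contraction. Let $0<3h\le a<b\le1$, $\Delta\ge1/4$ and $0<\delta<1/2$. One can compute $\hat N$ such that, with probability at least $1-\delta$,
$$
N_P(a-3h)-\Delta\le\hat N\le N_P(b+h)+\Delta .
$$
The cost is $(v+\nnz P)(1+v/\Delta^2)^{\gamma(\sqrt{b/a})}$ times a polynomial in $1/h$, $\ln(2v)$ and $\ln(1/\delta)$.
\end{prp}

Together with Theorem~\ref{chain}, this gives our estimate of the counting function of $-L$.

\begin{thm}\label{scale}
Let $\Gamma>1$, $q>0$, $\Delta\ge1/4$ and $0<\delta<1/2$. From $\tO(1)$ replicas of the Kirchhoff forest with an explicit rate $q'\ge4\Gamma q$, one can compute $\hat N$ such that, with probability at least $1-\delta$,
$$
N(q/\Gamma)-\Delta\le\hat N\le N(\Gamma q)+\Delta .
$$
Once the forests are sampled, the expected cost is $\tO\bigl(n+r(q)(1+r(q)/\Delta^2)^{\gamma(\Gamma)}\bigr)$. The cost never exceeds $\tO(n^{1+\gamma(\Gamma)})$.
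\end{thm}

The choice $\Delta=\sqrt n$ gives a forest-based reconstruction of the distribution function $F=N/n$ at nearly linear cost, with the kind of error bound that was missing in \cite{BCG}. With $\Delta=1/4$, rounding $\hat N$ gives an integer between $N(q/\Gamma)$ and $N(\Gamma q)$. This is the exact count whenever the spectrum has a gap there.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{chain}}

We use three times the following case of \cite[Theorem 1.4]{Tro}.

\medskip\noindent
{\bf Matrix Bernstein inequality.} {\it Let $Z_i$ be finitely many independent, centered, self-adjoint operators on a space of dimension $p$, with $\|Z_i\|\le2/l$ and $\|\sum_i\E[Z_i^2]\|\le1/l$. Then $\Pb(\|\sum_iZ_i\|>h)\le2p\,e^{-lh^2/4}$ for $0<h\le1$.}
\medskip

Let $\Pi_1,\dots,\Pi_l$ be the projections associated with the replicas, and let $\bar K$ be their average. Both $\Pi_i$ and $K_q$ lie between $0$ and $\Id$ in $\ell^2(\mu)$, so that $\|\Pi_i-K_q\|\le1$. By \eqref{mean} the inequality applies to $Z_i=(\Pi_i-K_q)/l$. Except with probability $2ne^{-lh^2/4}$,
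\begin{equation}\label{close1}
\|\bar K-K_q\|\le h .
\end{equation}
Define $\Lambda(\tau,x)=\mathbf 1_{\{x\in\tau\}}\mu(x)/\mu(\tau)$ and $\Lambda'(x,\tau)=\mathbf 1_{\{x\in\tau\}}/l$. Then $\bar K=\Lambda'\Lambda$ and $\bar P=\Lambda\Lambda'$. These two matrices have the same non-zero eigenvalues, with the same multiplicities, so that
\begin{equation}\label{same}
N_{\bar K}(t)=N_{\bar P}(t),\qquad t<1 .
\end{equation}

We now condition on the forests. The matrix $\tilde P$ is a sum of $lv$ independent matrices $C$, one for each drawn step. Each of them is self-adjoint with respect to the masses $\mu(\tau)$. For $\tau\preceq\tau'$, the entry $\tilde P(\tau,\tau')$ has mean $\bar P(\tau,\tau')$. By self-adjointness, $\E[\tilde P]=\bar P$.

For a step $\tau\to\tau'\succ\tau$, the matrix $C^2$ is diagonal. Its two non-zero entries, at $\tau$ and $\tau'$, equal $\mu(\tau)/(l^2\mu(\tau'))\le1/l^2$. In this case, as in the two others, we therefore have $\|C\|\le1/l$, and $C^2$ is a diagonal matrix whose entries are at most $1/l$ times the corresponding row sums of $C$. Since the row sums of $\bar P$ equal $1$,
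$$
\sum\E\bigl[(C-\E C)^2\bigr]\le\sum\E[C^2]\le\frac1l\Id
$$
as self-adjoint operators. Hence $\|\tilde P-\bar P\|\le h$, except with probability $2ve^{-lh^2/4}$.

Each row sum of $\tilde P$ has mean $1$ and is a sum of independent variables in $[0,1/l]$. Its variance is thus at most $1/l$. The inequality with $p=1$ and a union bound give $\|\tilde P\|_\infty\le1+h$, except with probability $2ve^{-lh^2/4}$.

These three exceptional probabilities add up to at most $6ln\,e^{-lh^2/4}$. Outside the corresponding events, $P$ is a reversible contraction. In particular $\|P\|\le1$ and
\begin{equation}\label{close2}
\|P-\bar P\|\le h\|P\|+\|\tilde P-\bar P\|\le2h .
\end{equation}
The eigenvalues of $\Id-K_q$ are the $\lambda_j/(q+\lambda_j)$, so that $N(\lambda)=N_{K_q}(\kappa)$. Weyl's inequality, with \eqref{close1}, \eqref{same} and \eqref{close2}, gives
$$
N_P(\kappa-3h)\le N_{\bar P}(\kappa-h)=N_{\bar K}(\kappa-h)\le N(\lambda)
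\le N_{\bar K}(\kappa+h)=N_{\bar P}(\kappa+h)\le N_P(\kappa+3h).
$$
\qed

\subsection{Proof of Theorem~\ref{walks}}

We have $\|X_{i+1}\|_\infty\le\|H_i\|_\infty\le\|X_i\|_\infty\le1$. Each row of $H_i$ thus has fewer than $s$ non-zero entries, and the product $PH_i$ takes at most $s\nnz P$ multiplications. We store each row in a search tree, so that an entry is read or updated at cost $O(\ln(2v))$. Each of the $sv$ walks needs $O(D^2)$ operations and reads. This gives the cost.

From $\Id=H_0+E_0$ and $PH_k=H_{k+1}+E_{k+1}$ we get, by induction,
$$
P^k=H_k+\sum_{i\le k}P^{k-i}E_i .
$$
A signed walk started at $x$ satisfies
$$
\E[\varepsilon_jE_i(Y_j,x)]=\sum_yP^j(x,y)E_i(y,x)=(P^jE_i)(x,x).
$$
Summing over $x$ shows that $\hat G$ is unbiased. Finally, the entries of $E_i$ have modulus at most $1/s$, so that $|W|\le D\|g\|_1/s$. The $sv$ walks are independent, and
$$
\Var(\hat G)\le\frac{sv}{s^2}\Bigl(\frac{D\|g\|_1}s\Bigr)^2 .
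$$
\qed

\subsection{Proof of Theorem~\ref{filter}}

Set $\nu=(\ln T)/\pi$. Recall that $\re\cos(x+iy)=\cos x\cosh y$. For $\re u>0$, the equation $\cos\omega=u$ therefore has solutions in the strip $|\re\omega|<\pi/2$, and they form a single pair $\pm\omega$. We can then define
$$
c(u)=\cosh(\nu\omega),\qquad \re u>0 .
$$
We have $|c|\le e^{\nu\pi/2}=\sqrt T$. The function $c$ is holomorphic away from $u=1$ by the inverse function theorem, and it is continuous at $u=1$. It is thus holomorphic in the whole half-plane. It is real on the positive axis. For real $u\ge1$ the solution $\omega$ is purely imaginary, and $|c(u)|\le1$.

The map
$$
J(\xi)=\frac{\xi+ab/\xi}{a+b}
$$
sends the right half-plane into itself. It satisfies $J\ge1$ on $(0,a]\cup[b,\infty)$, and
$$
J(\sqrt{ab})=\frac{2\sqrt{ab}}{a+b}=\sin\bigl(2\arctan\sqrt{b/a}\bigr)=\cos\vartheta .
$$
Consider $\Psi(z)=c(J(1+h-z))$. It is holomorphic and bounded by $\sqrt T$ in the disc $|z|<1+h$. Its Taylor coefficients at $0$ are real, and by Cauchy's estimate the $k$-th one has modulus at most $\sqrt T(1+h)^{-k}$. Let $Q$ be its Taylor polynomial of degree $d$. Then
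$$
\|Q\|_1\le\frac{2\sqrt T}h,
\qquad
\max_{[-1,1]}|Q-\Psi|\le\frac{\sqrt T(1+h)^{-d}}h\le\frac14 .
$$
It follows that
\begin{equation}\label{outside}
|Q(1-t)|\le\frac54,\qquad t\in[0,a-h]\cup[b-h,2].
\end{equation}
At the point $z_*=1+h-\sqrt{ab}$ of $[-1,1]$ we have instead
$$
Q(z_*)\ge\cosh(\nu\vartheta)-\frac14\ge\frac14T^{\vartheta/\pi}.
$$

Let $Z=\int_{-1}^1Q^2$. Expand $Q$ in the orthonormal Legendre polynomials, the $k$-th of which is bounded by $\sqrt{k+1/2}$ on $[-1,1]$. The Cauchy--Schwarz inequality gives $Q(z_*)^2\le Z(d+1)^2/2$, hence
$$
\frac1Z\le8(d+1)^2\,T^{-2\vartheta/\pi}.
$$
We take
$$
g(z)=\frac1Z\int_{-1}^zQ(y)^2\,dy .
$$
This polynomial increases from $0$ to $1$ on $[-1,1]$. By \eqref{outside}, both $1-g(1-t)$ for $t\le a-h$ and $g(1-t)$ for $t\ge b-h$ are at most $25/(8Z)\le\eta$. The norm $\|\cdot\|_1$ is submultiplicative, and integrating from $-1$ at most doubles it. Therefore
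$$
\|g\|_1\le\frac{2\|Q\|_1^2}Z\le\frac{8T}{h^2Z}\le\eta T .
$$

It remains to compute $Q$. Since $J(1+h)>1$, near $z=0$ we have $\Psi=\cos\bigl(\nu\ln(J+\sqrt{J^2-1})\bigr)$, with $J$ evaluated at $1+h-z$. The first $d+1$ coefficients are obtained by composing power series, at a cost polynomial in $d$.
\qed

\subsection{Proof of Proposition~\ref{count}}

Write $\gamma=\gamma(\sqrt{b/a})$ and apply Theorem~\ref{filter} with $T=\max(1,v/\Delta^2)^\gamma$. Since $1/\gamma=1+4\vartheta/\pi$,
\begin{equation}\label{balance}
v\eta^2=A^2\,T\,v\,T^{-1/\gamma}\le A^2T\Delta^2 .
\end{equation}
As $T\le16v$, the number $A$ is bounded by a polynomial in $1/h$ and $\ln(2v)$.

\smallskip\noindent{\bf The corrected filter.}
Let $\iota=1/(8v)$ and $k=\lceil2h^{-2}\ln(8v)\rceil$. For $z=1-t\in[-1,1]$ and $y\in[0,2]$, let $\chi_y(z)$ be the probability that a binomial variable with parameters $k$ and $t/2$ is at most $ky/2$. This is a polynomial in $z$ of degree at most $k$, and it is non-decreasing in $y$. By Hoeffding's inequality,
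$$
\chi_y\ge1-\iota\quad\hbox{when }t\le y-h,
\qquad
\chi_y\le\iota\quad\hbox{when }t\ge y+h .
$$
With $\chi_-=\chi_{a-2h}$ and $\chi_+=\chi_b$ we set
\begin{equation}\label{deff}
f=\chi_-+(\chi_+-\chi_-)\,g .
\end{equation}
On $[-1,1]$ we have $0\le\chi_-\le f\le\chi_+\le1$. Summing over the $v$ eigenvalues of $P$ gives
\begin{equation}\label{sandwich}
N_P(a-3h)-\frac18\le\Tr f(P)\le N_P(b+h)+\frac18 .
\end{equation}
Moreover
$$
f-g=\chi_-(1-g)-(1-\chi_+)\,g
$$
is a difference of two non-negative terms. The first is at most $\eta$ if $t\le a-h$, and at most $\iota$ otherwise. The second is at most $\eta$ if $t\ge b-h$, and at most $\iota$ otherwise. Hence $|f-g|\le\max(\eta,\iota)$ on $[-1,1]$.

\smallskip\noindent{\bf The two estimators.}
Let $s=\lceil48A^4T\rceil$, and let $\hat G$ be given by \eqref{est1} with $D=2d+2\le A$. By Theorem~\ref{walks} and \eqref{balance},
$$
\Var(\hat G)\le\frac{A^2\eta^2T^2v}{s^3}\le\frac{A^2v\eta^2}{s}\le\frac{\Delta^2}{48}.
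$$
Let $S$ be the symmetric matrix obtained by conjugating $P$ by the square roots of the masses. With independent vectors $u_1,\dots,u_s$, uniform on $\{-1,1\}^v$, we set
\begin{equation}\label{est2}
\hat R=\frac1s\sum_{i=1}^su_i^\top(f-g)(S)\,u_i .
\end{equation}
For a symmetric matrix $B$, the variable $u_i^\top Bu_i$ has mean $\Tr B$ and variance $2\sum_{x\ne y}B(x,y)^2\le2\Tr B^2$. So $\E[\hat R]=\Tr(f-g)(P)$. Using \eqref{balance} and $v\iota^2\le\Delta^2$, we also get
$$
\Var(\hat R)\le\frac{2v\max(\eta,\iota)^2}s\le\frac{2\Delta^2}{48}.
$$

The sum $\hat G+\hat R$ of these independent estimators has mean $\Tr f(P)$ and variance at most $\Delta^2/16$. By Chebyshev's inequality it is within $\Delta/2$ of its mean with probability at least $3/4$. The median $\hat N$ of $O(\ln(1/\delta))$ independent copies has the same property with probability at least $1-\delta$. We conclude with \eqref{sandwich}, since $1/8\le\Delta/2$.

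Each $\hat R$ needs at most $s(k+D)$ products of $S$ with a vector. With Theorem~\ref{walks}, this gives the stated cost.
\qed

\subsection{Proof of Theorem~\ref{scale}}

The derivative of $\vartheta$ with respect to $\ln\Gamma$ is $2\Gamma/(1+\Gamma^2)\le1$. Hence $\gamma$ is decreasing and
\begin{equation}\label{lip}
\gamma(\Gamma e^{-u})\le\gamma(\Gamma)+\frac{4u}\pi,\qquad 0\le u<\ln\Gamma .
\end{equation}
We choose
\begin{equation}\label{param}
\zeta=\frac{\min(1,\ln\Gamma)}{4\ln n}\le\frac14,\qquad
q'=\frac{\Gamma q}\zeta,\qquad
h=\frac{\zeta^2}{6\Gamma^2},
\end{equation}
and $l=\tO(1)$ such that $6ln\,e^{-lh^2/4}\le\delta/2$. We build $P$ from $l$ replicas of $\Phi_{q'}$. If $\|P\|_\infty>1$ we return $0$; this is part of the exceptional event of Theorem~\ref{chain}.

The map $\lambda\mapsto\lambda/(q'+\lambda)$ sends $q/\Gamma$ to $\kappa_-=\zeta/(\Gamma^2+\zeta)$ and $\Gamma q$ to $\kappa_+=\zeta/(1+\zeta)$. Both are less than $1-h$. Set
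\begin{equation}\label{ab}
a=\kappa_-+6h\le\frac{\zeta(1+\zeta)}{\Gamma^2},
\qquad
b=\kappa_+-4h\ge\zeta(1-2\zeta).
\end{equation}
Then $\sqrt{b/a}\ge\Gamma(1-2\zeta)\ge\Gamma e^{-3\zeta}>1$. So Proposition~\ref{count} applies, and we use it with $\delta/2$ in place of $\delta$. By Theorem~\ref{chain},
$$
N_P(a-3h)=N_P(\kappa_-+3h)\ge N(q/\Gamma),
\qquad
N_P(b+h)=N_P(\kappa_+-3h)\le N(\Gamma q).
$$
This proves the bounds on $\hat N$.

By \eqref{lip}, $\gamma(\sqrt{b/a})\le\gamma(\Gamma)+1/\ln n$. Since $v\le ln$ and $\nnz P\le2lv$, the cost is
$$
\tO\bigl(n+v(1+v/\Delta^2)^{\gamma(\Gamma)}\bigr),
$$
which is always $\tO(n^{1+\gamma(\Gamma)})$. The mean $\bar v=l\,r(q')$ of $v$ satisfies $1\le\bar v\le l\Gamma r(q)/\zeta$, and $\Var(v)\le\bar v$. The quantity $v(1+v/\Delta^2)^{\gamma(\Gamma)}$ is at most $(1+v/\bar v)^2$ times its value at $\bar v$, and $\E[(1+v/\bar v)^2]\le5$. The bound on the expected cost follows.
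\qed

\subsection{Proofs of Theorems~\ref{main} and~\ref{sub}}

Fix $0<q_{\min}\le q_{\max}$, take $\zeta$ as in \eqref{param}, and set $\Gamma'=\Gamma e^{-\zeta}\ge\Gamma^{3/4}$. By \eqref{lip}, replacing $\Gamma$ by $\Gamma'$ does not change the costs in Theorem~\ref{scale} beyond what $\tO$ hides. Consider the grid
$$
q_i=e^{i\zeta}q_{\min}/\Gamma,\qquad 0\le i\le I,
$$
where $I=\tO(1)$ is the first index for which $q_I\ge\Gamma q_{\max}$. At each $q_i$ we apply Theorem~\ref{scale} with $\Gamma'$, $\Delta=1/4$ and $\delta=1/(2n(I+1))$, and we round the result to the nearest integer $\hat N_i$. With probability at least $1-1/(2n)$,
$$
N(q_i/\Gamma')\le\hat N_i\le N(\Gamma'q_i),\qquad 0\le i\le I .
$$
This is a union bound, so the forests used for different $i$ need not be independent.

On this event $k=\hat N_I\ge N(q_{\max})$. For $j<k$, let $i$ be the first index for which $\hat N_i>j$. Then $N(\Gamma'q_i)>j$, that is, $\lambda_j\le\Gamma'q_i$.
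\begin{itemize}
\item If $i=0$ we set $\hat\lambda_j=0$. In this case $\lambda_j\le\Gamma'q_0<q_{\min}$.
\item If $i\ge1$ we set $\hat\lambda_j=q_i$. We have $N(q_{i-1}/\Gamma')\le\hat N_{i-1}\le j$, so that $\lambda_j>q_{i-1}/\Gamma'=q_i/\Gamma$. Hence \eqref{goal} holds.
\end{itemize}

All the forests have rate at least $4\Gamma'q_0\ge q_{\min}$. In the setting of Theorem~\ref{sub}, they can be read along $\tO(1)$ independent coupled forest trajectories. Also $r(q_i)\le2\Gamma r(q_{\max})$, since $q_i\le2\Gamma q_{\max}$. Summing the costs over the grid proves Theorem~\ref{sub}.

For Theorem~\ref{main}, let $w_{\min}$ be the least positive weight and take
$$
q_{\max}=2\max_x\frac{w(x)}{\mu(x)},\qquad q_{\min}=\frac{w_{\min}}{n\,\mu(\cl X)} .
$$
Then $q_{\max}/q_{\min}\le2n^3U^4$, and $N(q_{\max})=n$ by Gershgorin's theorem.

No eigenvalue lies in $(0,q_{\min})$. Indeed, let $\psi$ be an eigenfunction for a positive eigenvalue, normalized so that $\psi(x)=\max|\psi|=1$ for some $x$. It has zero mean on the component of $x$, so some path with fewer than $n$ edges joins $x$ to a node where $\psi<0$. The Cauchy--Schwarz inequality along this path gives $\langle\psi,-L\psi\rangle_\mu\ge w_{\min}/n$, while $\langle\psi,\psi\rangle_\mu\le\mu(\cl X)$.

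The case $i=0$ above therefore occurs only for $\lambda_j=0$, and \eqref{goal} holds for all $j<n$. We sample the $\tO(1)$ forests with the spanning tree sampler of Section~\ref{costs}. This costs $\tO(m+n)$, for a total variation error of at most $1/(2n)$ overall.
\qed

\section{Lower bounds and open issues}\label{limits}

\subsection{What Gaussian probes cannot do}

With Gaussian starting vectors, the kernel polynomial method, stochastic Lanczos quadrature and their block versions use only the data of the next proposition. They therefore need of order $n$ vectors of length $n$.

\begin{prp}
Let $n=4k$, $\mu\equiv1$, and let $G$ be an $n\times s$ matrix of independent standard Gaussian variables. Consider a procedure that sees only the matrices $G^\top f(L)G$, for all functions $f$. If, on every unweighted graph, it achieves \eqref{goal} for all $j$ with probability at least $2/3$, then $s\ge cn$ for an absolute constant $c>0$.
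\end{prp}

\noindent{\bf Proof:}
We may assume $s\le k/2$. Take a graph made of $p\in\{k,k+1\}$ disjoint edges and of isolated nodes. Then $\lambda_{n-k-1}$ is $0$ for $p=k$ and $2$ for $p=k+1$, so the procedure distinguishes the two cases. Its data are a function of two independent $s\times s$ Wishart matrices, with $p$ and $n-p$ degrees of freedom.

By Bartlett's decomposition, these matrices are a function of independent variables: some Gaussian ones, whose law does not depend on $p$, and $2s$ chi-square ones with at least $k/2$ degrees of freedom. Changing $p$ changes each number of degrees of freedom by one. The relative entropy between $\chi^2_d$ and $\chi^2_{d\pm1}$ is $O(1/d)$. By Pinsker's inequality the two laws of the data are at total variation distance $O(\sqrt{s/n})$, and this distance must be at least $1/3$.
\qed

\subsection{The cost of small eigenvalues}

The term $n\beta/q_{\min}$ in Theorem~\ref{sub} cannot be removed for unweighted graphs given by adjacency arrays. Let $d\ge3$, and take $n/(2d)$ pairs of twin cliques of size $d$. Choose an edge $\{x,y\}$ and its twin $\{x',y'\}$, and replace them by $\{x,x'\}$ and $\{y,y'\}$. The new component has $2d$ nodes and diameter at most $5$. By the path argument above, one zero eigenvalue has become at least $1/(10d)$.

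The $n(d-1)/4$ possible choices modify disjoint sets of four array entries. With $q_{\min}=1/(10d)$, an algorithm as in Theorem~\ref{sub} has to detect a uniformly chosen modification. It must therefore read $\Omega(n/q_{\min})$ entries on average.

\subsection{Room for improvement}

The exponent $1+\gamma(\Gamma)$ tends to $2$ as $\Gamma\to1$. We do not know whether a single exponent below $2$ can serve for all $\Gamma>1$, and we have no superlinear lower bound for general algorithms on sparse graphs.

Our results are asymptotic and stated in exact arithmetic. The polylogarithmic factors are large, and we have not implemented the method. For practical use, the binomial cutoffs should be replaced by Chebyshev ones, and $g$ could be optimized numerically.

\appendix

\section{Extension to real symmetric matrices}\label{sym}

Let $M$ be a real symmetric $n\times n$ matrix with $m\ge1$ non-zero entries. We say that it is diagonally dominant if the rates
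$$
\kappa(x)=-M(x,x)-\sum_{y\ne x}|M(x,y)|
$$
are all non-negative.

\begin{thm}\label{general}
Each of the following can be done with probability at least $1-1/n$.
\begin{itemize}
\item[i)] Let $\Gamma>1$ and let $M$ be diagonally dominant, with the non-zero $\kappa(x)$ and $|M(x,y)|$, $x\ne y$, in $[1/U,U]$. Then all the eigenvalues of $-M$ can be computed within a factor $\Gamma$, at cost $\tO(m+n^{1+\gamma(\Gamma)})$.
\item[ii)] For any $M$ and $0<\epsilon\le1$, all the eigenvalues of $M$ can be computed within an additive error $\epsilon\|M\|_\infty$. The cost is $m+n^{2-\epsilon/5}$ times a polynomial in $1/\epsilon$ and $\ln n$.
\end{itemize}
\end{thm}

If $M$ has at most $d$ non-zero entries per row, then $\|M\|_\infty\le\sqrt d\,\|M\|$. For bounded $d$ and bounded condition number, part ii) thus gives the exact inertia of $M$ at cost $n^{2-\Omega(1)}$.

As in \cite{BCG}, we use the double cover of \cite{Gr}. We cannot subtract the counting functions of the cover and of its base, because our estimates have an error on the argument. We restrict the chain on trees to odd functions instead.

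\medskip\noindent{\bf Proof:}
i) Let $\cl X_2=\cl X\cup-\cl X$. Join $\pm x$ to $\pm y$ when $M(x,y)>0$, and $\pm x$ to $\mp y$ when $M(x,y)<0$, with weight $|M(x,y)|$, for all $x\neq y$. Let $L_2$ be the generator of the walk on this graph, killed at rate $\kappa(x)$ at $\pm x$. It commutes with the orthogonal projection $\mathsf O$ on odd functions, $\mathsf Of(x)=(f(x)-f(-x))/2$, and it acts on odd functions as $M$. With $K_q=q(q\Id-L_2)^{-1}$, the non-zero eigenvalues of $\mathsf OK_q\mathsf O$ are therefore the $q/(q+\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $-M$.

Join each $\pm x$ to an extra node $o$ by two parallel edges, of weights $q$ and $\kappa(x)$. Draw a weighted spanning tree and remove $o$. Call a tree \emph{live} if it was attached to $o$ by an edge of the first kind. By Wilson's algorithm, $K_q(x,y)$ is the probability that $x$ belongs to a live tree rooted at $y$ (see \cite[Appendix A]{BCG}). Given the unrooted forest and the set of live trees, the root of a live tree is uniform in that tree. Hence \eqref{mean} holds for the orthogonal projection $\Pi$ on the span of the indicators of the live trees.

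Let $\cl T$ be the set of live trees of $l$ replicas, with masses $|\tau|$, and define $\bar K$, $\Lambda$ and $\Lambda'$ as before. If $\cl T$ is empty, the count is $0$. The bound \eqref{close1} implies $\|\mathsf O\bar K\mathsf O-\mathsf OK_q\mathsf O\|\le h$. Moreover $\mathsf O\bar K\mathsf O=(\mathsf O\Lambda')(\Lambda\mathsf O)$ has the same non-zero eigenvalues as $\bar P=\Lambda\mathsf O\Lambda'$, whose entries are
$$
\bar P(\tau,\tau')=\frac{|\tau\cap\tau'|-|(-\tau)\cap\tau'|}{2l|\tau|}.
$$

A step from $\tau$ now draws a uniform $x\in\tau$, a uniform sign $\varepsilon$ and a uniform replica, and goes to the tree $\tau'$ of that replica which contains $\varepsilon x$. We discard the step if $\tau'$ is not live. Otherwise we add to $\tilde P$ the matrix described in Section~\ref{replicas}, multiplied by $\varepsilon$. Then $\E[\tilde P]=\bar P$.

If we forget the sign, a step from $\tau$ reaches $\tau'$ with probability $(|\tau\cap\tau'|+|(-\tau)\cap\tau'|)/(2l|\tau|)$. This kernel is substochastic and reversible with respect to $|\tau|$. So, in each row, the absolute row sums of the matrices $C$ have total mean at most $1$. This is all that the variance and row sum bounds in the proof of Theorem~\ref{chain} require. That theorem thus holds for $-M$, with $2n$ in place of $n$.

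Proposition~\ref{count} allows negative entries, and $v\le2ln$. The rest of the proof of Theorem~\ref{main} is unchanged, with $q_{\max}=\|M\|_\infty$ and $q_{\min}=1/(4n^2U)$. The path argument shows that $-L_2$ has no eigenvalue in $(0,q_{\min})$: in a component with killing, one uses a path that ends at $o$, where the eigenfunction is set to $0$.

ii) Let $\alpha=\|M\|_\infty$. The matrix $M-\alpha\Id$ is diagonally dominant, and the spectrum of its opposite lies in $[0,2\alpha]$. We run the same procedure with $\Gamma=1+\epsilon/2$, $q_{\min}=\epsilon\alpha$ and $q_{\max}=2\alpha$. Each eigenvalue $\lambda$ of $\alpha\Id-M$ is found with an error at most $\max\bigl((\Gamma-1)\lambda,\,q_{\min}\bigr)\le\epsilon\alpha$. The cost follows from \eqref{slope}.
\qed

\section{Pseudocode}\label{code}

Algorithm~\ref{alg} is the procedure of Theorem~\ref{scale}. Theorems~\ref{main} and~\ref{sub} call it with $\Delta=1/4$ at each point of a geometric grid.

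\begin{algorithm}[h]
\caption{$\hat N=\texttt{CountEigenvalues}(q,\Gamma,\Delta,\delta)$}\label{alg}
\begin{algorithmic}[1]
\State Set $q'$, $h$, $a$, $b$ by \eqref{param} and \eqref{ab}, and choose $l$ with $6ln\,e^{-lh^2/4}\le\delta/2$
\State Sample $l$ replicas of $\Phi_{q'}$, and let $v$ be their total number of trees
\State Draw $l$ steps from each tree, build $\tilde P$, and set $P\gets\tilde P/(1+h)$
\If{$\|P\|_\infty>1$}
\State \Return $0$
\EndIf
\State $T\gets\max(1,v/\Delta^2)^{\gamma(\sqrt{b/a})}$
\State Compute $g$ and $A$ by Theorem~\ref{filter}, $f$ by \eqref{deff}, and set $s\gets\lceil48A^4T\rceil$
\For{$i=1,\dots,O(\ln(1/\delta))$}
\State $\hat G_i\gets$ estimate \eqref{est1} of $\Tr g(P)$ \Comment{$s$ signed walks from each tree}
\State $\hat R_i\gets$ estimate \eqref{est2} of $\Tr(f-g)(P)$ \Comment{$s$ random sign vectors}
\EndFor
\State \Return the median of the $\hat G_i+\hat R_i$
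\end{algorithmic}
\end{algorithm}

\end{document}
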